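# A short proof of the 3-approximation for the metric k-level uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-level uncapacitated facility location problem asks us to route the demand of every client through $k$ facilities, one from each level. We pay a fixed cost for each facility used and a service cost proportional to demand and distance, and we wish to minimize the total. For nonnegative costs and symmetric distances obeying the triangle inequality, Aardal, Chudak, & Shmoys proved that a solution of cost at most 3 times the value of the linear programming relaxation can be found in polynomial time.

We give a shorter proof of this theorem, with $k$ part of the input. It needs no dual program, complementary slackness, separation oracle, or randomization. A rescaling argument shows that the demand-weighted distances from the clients to their farthest fractional facilities sum to at most the fractional optimum. The usual greedy clustering, with one shortest path computation per cluster, then gives the factor 3.

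## 1 Introduction

Multi-level location problems model distribution systems in which goods pass through several tiers of depots before reaching a client. They are $\mathcal{NP}$-hard already with one tier. One therefore looks for a *$\rho$-approximation algorithm*, that is, a polynomial-time algorithm whose output costs at most $\rho$ times the optimum. All results mentioned here assume metric distances.

Shmoys, Tardos, & Aardal [12] obtained the factor 3.16 for one and two levels, using the filtering technique of Lin & Vitter [11]. For one level the factor has since come down to about 1.463; see Hajiaghayi, Mahdian, & Mirrokni [9]. For arbitrary $k$, the factor 3 of Aardal, Chudak, & Shmoys [1] is still the best we know of. Their proof solves a linear program with exponentially many variables, together with its dual, by the ellipsoid method. It bounds path lengths by complementary slackness, clusters the clients, opens a random path for each cluster, and finally derandomizes this choice.

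Gabor & van Ommeren [8] showed that the factor 3 can also be reached by randomized rounding of a program of polynomial size. Ageev, Ye, & Zhang [2] gave a combinatorial algorithm with factor 3.27. Byrka & Rybicki [6] and Byrka, Li, & Rybicki [5] obtained factors below 3 for each fixed $k$, using a program whose size is exponential in $k$. The analysis in [5] follows Byrka, Ghodsi, & Srinivasan [4], who avoid the dual by scaling the fractional solution and splitting each client's assignment into a close and a distant part.

Our proof uses neither dual variables nor such a splitting: the algorithm rounds the primal optimum as it stands. If clients use distant facilities too heavily, then withdrawing a little flow from those facilities and rescaling gives a cheaper fractional solution. At an optimum this cannot happen, and the resulting inequality (Lemma 1) is all that the rounding needs.

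Several ingredients are borrowed. The clustering and its accounting follow [1] and Chudak [7]. Choosing centers by maximum plus average distance is the rule of Sviridenko [13]; see also Byrka & Aardal [3]. The use of a polynomial-size program goes back to [8]. The inequality of Lemma 1 can also be deduced from the dual bounds in [1, 7], and its proof here can be viewed as an arbitrarily small filtering step, carried out only in the analysis. Our contribution is to use this step in place of duality, which leaves a deterministic algorithm with a very short analysis. The only outside result needed is that an explicitly given rational linear program can be solved in polynomial time [10].

## 2 The k-level uncapacitated facility location problem

An instance has a set $D$ of clients and nonempty, pairwise disjoint sets $F^1,\dots,F^k$ of facilities, with union $F$. Client $j$ has demand $d_j>0$, and facility $i$ has fixed cost $f_i\ge 0$. (The formulation in [1] has $d_j=1$.) The distances $c$ on $F\cup D$ are nonnegative and symmetric, and obey the triangle inequality. All data are rational.

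A *path* is a sequence $p=(i_1,\dots,i_k)$ with $i_l\in F^l$ for each $l$. Its fixed cost, and its length as seen from client $j$, are

$$f(p)=\sum_{i\in p}f_i,\qquad c_{pj}=c_{j,i_k}+c_{i_k,i_{k-1}}+\dots+c_{i_2,i_1}.$$

A solution assigns a path $p$ to each client $j$ at service cost $d_jc_{pj}$, and pays $f_i$ once for every facility $i$ that it uses.

To relax the problem, we let each client send a unit of flow through the levels. The network of client $j$ has an arc from $j$ to every facility of $F^k$, and an arc from every facility of $F^{l+1}$ to every facility of $F^l$, for $1\le l<k$. Let $c_a$ be the distance between the ends of arc $a$, and let $x_{aj}$ be the flow of client $j$ on $a$. Writing $C_j=\sum_a c_ax_{aj}$, we consider the linear program

$$z_{LP}=\min\ \sum_{i\in F}f_iy_i+\sum_{j\in D}d_jC_j \tag{1}$$

subject to

$$\sum_{a\text{ leaving }j}x_{aj}=1,\qquad j\in D, \tag{2}$$

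$$\sum_{a\text{ entering }i}x_{aj}=\sum_{a\text{ leaving }i}x_{aj},\qquad j\in D,\ i\in F\setminus F^1, \tag{3}$$

$$\sum_{a\text{ entering }i}x_{aj}\le y_i,\qquad j\in D,\ i\in F, \tag{4}$$

$$x\ge 0,\quad y\ge 0. \tag{5}$$

This program has polynomial size, and it places no upper bound on $y$. Every solution of the location problem gives a 0-1 solution of the same cost, so $z_{LP}$ is at most the optimum cost. From now on, $(x,y)$ is a fixed optimal solution of (1)–(5).

The flow of each client $j$ is a weighted sum of paths. Indeed, by (3), any arc with positive flow extends along such arcs to a route from $j$ to $F^1$. Subtract flow along this route until some arc is empty, and repeat. The amounts $\lambda_{pj}\ge0$ subtracted along the paths $p$ satisfy

$$\sum_p\lambda_{pj}=1,\qquad \sum_p\lambda_{pj}c_{pj}=C_j,\qquad \sum_{p\ni i}\lambda_{pj}\le y_i\quad(i\in F). \tag{6}$$

Conversely, weighted paths add up to a flow, so $z_{LP}$ equals the value of the path relaxation in [1]. The algorithm will not need to compute $\lambda$.

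Let $N_j$ be the set of facilities that receive positive flow from client $j$. Define the *radius* of $j$ as $r_j=\max_{i\in N_j}c_{ij}$.

**Lemma 1** *For an optimal solution of* (1)–(5), *we have* $\sum_{j\in D}d_jr_j\le z_{LP}$.

**Proof:** For each client $j$, take a path $q_j$ with $\lambda_{q_j,j}>0$ through a farthest facility of $N_j$. The triangle inequality gives $c_{q_j,j}\ge r_j$. Choose $\varepsilon>0$ smaller than all the weights $\lambda_{q_j,j}$, and withdraw $\varepsilon$ units along $q_j$ from the flow of each client $j$. This saves at least $\varepsilon\sum_j d_jr_j$ and preserves (3)–(5). Every client now sends $1-\varepsilon>0$ units, so dividing all variables by $1-\varepsilon$ restores feasibility. By optimality,

$$z_{LP}\le\frac{z_{LP}-\varepsilon\sum_{j\in D}d_jr_j}{1-\varepsilon},$$

which rearranges to the claim. ■

## 3 The algorithm

We divide the clients into clusters and serve each cluster by a single path.

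**Description of the algorithm.** The algorithm, which we call *Cheapest Path*, solves (1)–(5) and reads off $N_j$, $r_j$, and $C_j$ for every client. It then repeats the following steps until all clients are assigned.

1. Take as *center* an unassigned client $h$ with the smallest value of $r_h+C_h$.
2. Let the cluster $T$ consist of the unassigned clients $j$ with $N_j\cap N_h\neq\emptyset$, and let $m=\sum_{j\in T}d_j$.
3. Find a path $p$ minimizing $f(p)+m\,c_{ph}$, and assign all clients of $T$ to $p$.

**Theorem 2** *For every instance as in Section 2, with $k$ part of the input,* Cheapest Path *finds in deterministic polynomial time a solution of cost at most $3z_{LP}$. In particular, it is a 3-approximation algorithm.*

**Proof:** Each cluster contains its center, so all clients are assigned after at most $|D|$ iterations. Step 3 is a shortest path computation in the acyclic network of $h$, where an arc $a$ entering facility $i$ has weight $f_i+m\,c_a$. The running time is therefore polynomial.

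Consider one iteration. A minimum is at most a weighted average, and every path $q$ with $\lambda_{qh}>0$ lies in $N_h$. Hence (6) gives

$$f(p)+m\,c_{ph}\ \le\ \sum_q\lambda_{qh}\bigl(f(q)+m\,c_{qh}\bigr)\ \le\ \sum_{i\in N_h}f_iy_i+m\,C_h. \tag{7}$$

A client $j\in T$ can reach $h$ through a facility of $N_j\cap N_h$, so $c_{pj}\le r_j+r_h+c_{ph}$. Using (7), and then the choice of $h$, we bound the cost of the cluster by

$$
\begin{aligned}
f(p)+\sum_{j\in T}d_jc_{pj}
&\le\sum_{i\in N_h}f_iy_i+\sum_{j\in T}d_j\,(r_j+r_h+C_h)\\
&\le\sum_{i\in N_h}f_iy_i+\sum_{j\in T}d_j\,(2r_j+C_j).
\end{aligned}
\tag{8}
$$

The clusters partition $D$. The sets $N_h$ of different centers are disjoint, since otherwise the later center would already have been assigned. Summing (8) over the clusters, we find that the total cost is at most

$$\sum_{i\in F}f_iy_i+\sum_{j\in D}d_jC_j+2\sum_{j\in D}d_jr_j\ =\ z_{LP}+2\sum_{j\in D}d_jr_j\ \le\ 3z_{LP},$$

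where the last inequality is Lemma 1. ■

## 4 Discussion

Theorem 2 implies both the randomized and the deterministic guarantee of [1], measured against the same lower bound. It therefore also recovers the bound of 3 on the integrality gap of their relaxation.

The proof shows why the dual can be dropped. In [1], complementary slackness bounds the path lengths of each client by that client's dual variable, and strong duality then sums these bounds. But the clustering can work with the actual radii, and only their weighted sum enters the final estimate. To bound that sum, it is enough to compare the optimum with one other feasible solution.

We have not improved the factor 3, and the algorithm still solves a linear program. We do not know whether an equally short argument gives the factor 3 by purely combinatorial means, or whether a constant below 3 can be achieved when $k$ is part of the input.
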